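# IDENTIFYING INDIVIDUAL DYNAMICS FROM BIASED CROSS-SECTIONAL SNAPSHOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cross-sectional study records each unit once, so individual trajectories must be inferred from the way a population changes. Lagemann et al. (2026) prove that this is possible when the dynamics are parametric, enrolment is independent of state, and distinct parameters produce distinct marginals. The last assumption, flow observability, is close to the conclusion. We remove all three for generic smooth baseline densities. For parametric dynamics, one context determines its own vector field, even under unknown state-dependent enrolment from a large nonparametric class. For mixtures of arbitrary smooth time-dependent fields on $\mathbb R^q$ with an unknown soft router, any $K$-expert model that fits the data is correct in all but at most $qK$ contexts. It is correct in every context when the router satisfies an explicit rank condition. For routers in general position this asks for $qK+1$ contexts, no two of which need share a field. With unknown growth and an arbitrary shared sampling bias, it asks for $(q+1)K+1$. For analytic experts, the condition is necessary and sufficient for generic identification on every observation window.

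## 1 Introduction

Snapshots show where a population is, but not which unit went where. The identifiability theorem behind CADENCE (Lagemann et al., 2026, Theorem 1) addresses this by grouping units into leaves with common dynamics. It assumes a parametric family (PRW), state-independent enrolment (ENR), observations reaching back to the baseline time (BAS), and flow observability (FOA). FOA says that the map from parameters to marginals is injective. A learned backbone requires a stronger joint version, $\mathrm{FOA_j}$.

That analysis leaves three questions. How often does flow observability hold? Can nonparametric experts be recovered when every context blends them differently? Does anything survive when a unit's state affects its chance of being sampled? We answer all three (Tab. 1).

| Result | Dynamics | Source of uniqueness | State-dependent enrolment |
|---|---|---|---|
| Lagemann et al. (2026) | parametric, per leaf | FOA, assumed | ✗ |
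| Botvinick-Greenhouse & Yang (2026) | one field for all populations | $2q+2$ generic densities | ✗ |
| Yu & Li (2026) | one autonomous elliptic SDE | generic baseline | ✗ |
| This paper | unknown mixtures of unknown time-dependent fields | generic baselines, exact rank condition | ✓ |

Table 1: Settings of the closest identifiability results.

**Mechanism.** Wherever a fitted field is wrong, the log-density of that context must solve a nontrivial first-order equation. A generic log-density does so only if the fitted model spends a free function on it. **A model with $K$ experts has only $qK$ free functions of time and state**, which limits the number of contexts in which it can be wrong. Unknown functions of state alone do not change this count, because they must serve at all times simultaneously. Our contributions:

1. **Identification without flow observability.** In the parametric setting, FOA, $\mathrm{FOA_j}$, BAS and ENR can be dropped for generic baselines (Theorem 1).
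2. **Nonparametric experts with an unknown router.** We also drop PRW and recover the fields, the leaves and the number of experts (Theorem 2). With continuously distributed contexts, the fields are identified without any condition on the router (Corollary 1).
3. **A matching converse.** The rank condition is exact (Theorem 3, Corollary 3).

## 2 Problem Formulation

Units have a state $z\in\mathbb R^q$, read in the coordinates of a lossless encoder, and a static context $c\in\mathcal C$. The set $\mathcal C$ is finite or countable, except in Corollary 1. Time ranges over an open interval $I$ containing the baseline time $t_0$. All functions of $(t,z)$ are $C^\infty$, and $\nabla$ acts on $z$.

A unit with context $c$ follows $\dot z=h_c(t,z)$. We assume that this equation generates diffeomorphisms $\Phi^c_t$ of $\mathbb R^q$ for $t\in I$, with $\Phi^c_{t_0}=\mathrm{id}$. With net growth rate $g_c$ and log-baseline $\ell_c$, the population density solves

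$$\partial_t\rho_c+\nabla\cdot(\rho_ch_c)=g_c\rho_c,\qquad \rho_c(t_0,\cdot)=e^{\ell_c}. \tag{1}$$

Units are enrolled with weight $e^{\eta_c(t,z)}$. Given $c$, the recorded pair $(t,z)$ therefore has density proportional to

$$p_c=e^{\eta_c}\rho_c. \tag{2}$$

The setting of Lagemann et al. is $g_c=0$ with $\eta_c$ depending on $t$ alone.

A *window* is a product $\Omega$ of an open subinterval of $I$ and a connected open subset of $\mathbb R^q$, both nonempty. It need not be near $t_0$. An *explanation* on $\Omega$ is a family $(h'_c,g'_c,\eta'_c)$ such that each $\rho'_c=e^{-\eta'_c}p_c$ solves the differential equation in (1) on $\Omega$, with coefficients $h'_c,g'_c$. Any model that reproduces the conditional data laws on $\Omega$ gives an explanation, whatever its baselines. Normalising constants play no role, since the equation is linear.

Enrolment cannot be left entirely free.

**Proposition 1 (Non-identifiability under arbitrary enrolment).** *If $\eta'_c$ is unrestricted, every family of smooth fields with global flows is part of an explanation.*

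Some baselines must also be excluded, since rotations of an isotropic Gaussian are invisible (Lagemann et al., 2026, Prop. 1). A *jet evaluation* is a map

$$\ell=(\ell_c)_{c\in\mathcal C}\ \longmapsto\ \big(\partial^\beta\ell_c(x)\big)_{(c,x)\in E,\ 1\le|\beta|\le n},$$

where $E\subset\mathcal C\times\mathbb R^q$ is finite. A set of baselines is *negligible* if it is covered by countably many preimages of $\sigma$-compact Lebesgue-null sets under jet evaluations. *Generic* means outside a negligible set.

**Proposition 2 (Small random perturbations are generic).** *Let $U_{c\beta}$ be independent and uniform on $[-1,1]$, and put*

$$\xi_c(z)=e^{-|z|^2}\sum_\beta U_{c\beta}\,z^\beta/\beta!\,.$$

*Each $\xi_c$ is real analytic and $|\xi_c|\le e^{q/4}$. For every smooth $\ell^0$ and every $\varepsilon>0$, all jet evaluations of $\ell^0+\varepsilon\xi$ have Lebesgue densities. Hence $\ell^0+\varepsilon\xi$ almost surely avoids any given negligible set.*

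Both proofs are in App. A.1.

## 3 Structural Assumptions and Heterogeneity Model

Fix a countable library of smooth functions $F(t,z,a,b)$ on $I\times\mathbb R^q\times\mathbb R^{J'}\times\mathbb R^J$, where $J,J'\ge0$ depend on $F$. We require only that it contain the scalar product function $(a,b)\mapsto ab$. A function on a window is *split* if it is a finite sum of terms

$$F\big(t,z,a(t),b(z)\big),$$

with $F$ in the library and $a,b$ arbitrary smooth functions. A vector field is split if its components are.

Every finite sum $\sum_j a_j(t)b_j(z)$ is split, with no bound on the number of terms. So is every autonomous field. One library can also contain all neural architectures with a given smooth activation, their weights being constant functions $a$. Split log-weights $\eta_c$ thus allow enrolment to depend on unknown features of the state, differently in each context and with time-varying strength.

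**Assumption 1 (Motion, MOV).** *Each true field $h_c$ is nonzero on a dense subset of $\Omega$.*

For analytic fields, MOV excludes only $h_c\equiv0$.

**Assumption 2 (Routed Mixture, RMA).** *There are a router $\alpha:\mathcal C\to\Delta^{K-1}$ and arbitrary smooth experts $v_k(t,z)$ with*

$$h_c=\sum_{k=1}^K\alpha_k(c)\,v_k. \tag{3}$$

*The model has one of two types, with an associated number $d$.*

- ***Closed**, $d=q$: $g_c=0$ and each $\eta_c$ is split.*
- ***Open**, $d=q+1$: $g_c=\sum_k\alpha_k(c)\gamma_k$ and each $\eta_c-\sigma$ is split, where $\gamma_k(t,z)$ and $\sigma(t,z)$ are arbitrary smooth functions.*

A *leaf* is a level set of $\alpha$, and may be a single context. CADENCE with its linear FiLM maps and a context-free backbone has the form (3).

For $S\subset\mathcal C$, write $r(S)=\dim\operatorname{span}\{\alpha(c):c\in S\}$.

**Assumption 3 (Context Coverage, COV).** *For every nonempty finite $T\subset\mathcal C$,*

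$$|T|>d\,\big(K-r(\mathcal C\setminus T)\big). \tag{4}$$

The bracket counts the combinations of experts that can be changed without affecting any context outside $T$. Each carries $d$ free functions.

**Proposition 3 (Forms of coverage).** *For finite $\mathcal C$, COV holds if and only if, after deleting any one context, the remaining routing vectors contain $d$ disjoint bases of $\mathbb R^K$. For a one-hot router this means at least $d+1$ contexts per expert. If every $K$ routing vectors are linearly independent, it means $|\mathcal C|\ge dK+1$.*

## 4 Identifiability Analysis

**Assumptions consumed.** The true $(h_c,g_c,\eta_c)$ are fixed, and only the baselines are generic. The negligible sets below depend on these true coefficients and on the library. They do not depend on the window or the explanation.

**Theorem 1 (Identifiability from one context).** *Fix a context $c$. For generic $\ell_c$, on every window satisfying MOV, every explanation with split $h'_c,g'_c,\eta'_c$ has $h'_c=h_c$.*

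Put a smooth parametric family $h_\theta(z,t,c;w)$ in the library. Theorem 1 then identifies each context's field, with the backbone $\theta$ unknown and with unknown split enrolment and growth. The only remaining ambiguity in $(\theta,w)$ is between values that give the same field on $\Omega$. In particular, if $\theta$ is known and distinct $w$ give distinct fields there, the data determine every context's $w$, and so the partition into leaves with distinct parameters. This is the conclusion of Lagemann et al., without FOA, BAS or ENR.

**Theorem 2 (Identifiability of nonparametric routed dynamics).** *Let the true model satisfy RMA with $K$ experts. For generic baselines, the following holds on every window $\Omega$ satisfying MOV, for every explanation satisfying RMA of the same type with $K'$ experts and router $\alpha'$.*

*(i) $h'_c=h_c$ on $\Omega$ for all but at most $dK'$ contexts.*

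*(ii) Suppose also that the true experts are affinely independent as functions on $\Omega$, that COV holds, and that $K'\le K$. Then $h'_c=h_c$ on $\Omega$ for every context. Moreover $K'=K$ and $\alpha'=U\alpha$ for an invertible matrix $U$, so the leaves agree. If both routers attain every vertex of the simplex, the routers and experts agree up to one permutation of labels.*

Equal fields give equal individual trajectories for as long as these stay in $\Omega$. For example, seven contexts in general position suffice for three arbitrary planar experts in the closed type, and ten suffice in the open type.

**Key mechanism (full steps in App. A.4).** Counting Taylor coefficients bounds the number of wrong contexts by a rank increment of the *fitted* router. An extremal choice of contexts converts these local bounds into one global inequality for the *true* router. COV rules that inequality out.

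With continuously distributed contexts, neither COV nor knowledge of $K$ is needed.

**Corollary 1 (Continuous contexts).** *Let contexts have an atomless law $P$ on a Euclidean space. Let the true model satisfy RMA and MOV on $\Omega$, with coefficients jointly measurable in $(c,t,z)$. Let $\ell_c(z)$ be a jointly measurable random field, smooth in $z$, whose jet evaluations have densities. Almost surely, every RMA explanation that has a measurable router and is valid for $P$-a.e. $c$ satisfies $h'_c=h_c$ on $\Omega$ for $P$-a.e. $c$.*

The series of Proposition 2, formed jointly in $(c,z)$, is one such random field. The encoder need not be fixed either.

**Corollary 2 (Unknown frame).** *Under the hypotheses of Theorem 2(ii), let a second model reproduce the data on $\Omega$ in coordinates $\tilde z=\varphi(z)$, where $\varphi$ is any diffeomorphism. Suppose it satisfies RMA of the same type with at most $K$ experts, and its split terms are finite sums of products $a(t)b(\tilde z)$. Then $\tilde h_c(t,\varphi(z))=D\varphi(z)\,h_c(t,z)$ on $\Omega$ for every $c$.*

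Lagemann et al. (2026, Theorem 2) obtain conjugacy of fields under $\mathrm{FOA_j}$ and the further hypothesis that the conjugated fields stay in their parametric class.

**Theorem 3 (Failure without coverage).** *Let the true model satisfy RMA with $r(\mathcal C)=K$. Let $T\subset\mathcal C$ be nonempty and finite, and put $k=K-r(\mathcal C\setminus T)$. Fix any baselines and any window $\Omega$.*

*(i) If $|T|<dk$, another $K$-expert model of the same type has the same router, baselines and enrolment weights, and the same $p_c$ on all of $I\times\mathbb R^q$, but has $h'_c\not\equiv h_c$ on $\Omega$ for some $c\in T$.*

*(ii) If $|T|=dk$, some window inside $\Omega$ carries a $K$-expert explanation of the same type, with the same router and $h'_c\not\equiv h_c$ for some $c\in T$. For the closed type we assume here that $\rho_c$ is real analytic for $c\in T$.*

**Corollary 3 (Exact criterion).** *Let the true model satisfy RMA with real analytic, affinely independent experts. Suppose that $r(\mathcal C)=K$ and that no $h_c$ vanishes identically. Then COV holds if and only if, for generic baselines, every $K$-expert explanation of the same type on every window has the true fields.*

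**Scope.** These results replace FOA by a generic condition on the baselines. They do not decide whether a particular baseline, such as an exact Gaussian, identifies a particular family. Theorem 2 also uses variation of the baselines across contexts.

## 5 Related Work

**Identifiability from Marginals.** Weinreb et al. (2018) describe the ambiguities caused by circulation and growth. Lavenant et al. (2021) obtain uniqueness for gradient drifts, and Guan et al. (2024) characterise it for linear SDEs. Nguyen & Malysheva (2026) describe the invisible directions of an autonomous drift and find a sharp threshold for polynomial fields with Gaussian marginals. Yu & Li (2026) show that each sufficiently regular, uniformly elliptic autonomous SDE is identified by a comeagre set of initial densities. We use the same order of quantifiers, for deterministic dynamics with time dependence and sampling bias.

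**Several Populations.** Botvinick-Greenhouse & Yang (2026) recover a field on a compact $q$-manifold from its action on $2q+2$ generic densities. Their generic set is open, dense and independent of the field, and they need only $C^1$ regularity. All their densities are observed without bias and are moved by one field. Theorem 2 applies when every population has a different field and the relations among the fields are unknown. For analytic parametric systems, identification from generic experiments goes back to Sontag (2002).

**Counting and Packing.** Comparing numbers of Taylor coefficients is the classical argument that most functions are not smooth superpositions of functions of fewer variables (Hilbert, 1902; Ostrowski, 1920). Lemma 4 uses the adjoint counting device of Gromov (1986, §2.3.8). Proposition 3 follows from the base-packing theorem of Edmonds (1965). A similar packing condition with one deletion governs global rigidity of body–bar frameworks (Connelly et al., 2013).

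## 6 Discussion and Limitations

For generic baselines, identifiability of routed dynamics reduces to a rank condition on the router. Split enrolment bias does not raise the number of contexts required. Arbitrary expert growth, together with an arbitrary shared bias, costs one further context per expert.

**Limitations.** The results concern exact population laws on an interval of times, with lossless observations. They give no sample complexity and do not establish consistency of CADENCE's pooled training loss. Split functions include all polynomials and so approximate the weights in Proposition 1; a stability estimate would need a bound on the complexity of enrolment. We identify the fields inside the window, and do not separate growth from enrolment. When $|T|=dk$ the converse is local, and conditions at infinity may restore uniqueness on the whole space.

## References

Jonah Botvinick-Greenhouse and Yunan Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. *arXiv:2604.07671*, 2026.

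Robert Connelly, Tibor Jordán, and Walter Whiteley. Generic global rigidity of body–bar frameworks. *Journal of Combinatorial Theory, Series B*, 103:689–705, 2013.

Jack Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards*, 69B:73–77, 1965.

Mikhael Gromov. *Partial Differential Relations*. Springer, 1986.

Vincent Guan, Joseph Janssen, Hossein Rahmani, Andrew Warren, Stephen Zhang, Elina Robeva, and Geoffrey Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. *arXiv:2410.22729*, 2024.

David Hilbert. Mathematical problems. *Bulletin of the American Mathematical Society*, 8:437–479, 1902.

Christian Lagemann, Kai Lagemann, Steven L. Brunton, and Sach Mukherjee. Learning individual dynamics from sparse cross-sectional snapshots. *arXiv:2605.23470*, 2026. Statements and assumption names are cited from the later manuscript of the same title.

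Hugo Lavenant, Stephen Zhang, Young-Heon Kim, and Geoffrey Schiebinger. Towards a mathematical theory of trajectory inference. *arXiv:2102.09204*, 2021.

Nam D. Nguyen and Valeriya Malysheva. Beyond gradient flow: Identifiability and recovery from distribution snapshots. *arXiv:2609.35060*, 2026.

Alexander Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 8:241–298, 1920.

Eduardo D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

Caleb Weinreb, Samuel Wolock, Betsabeh K. Tusi, Merav Socolovsky, and Allon M. Klein. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 115(10):E2467–E2476, 2018.

Penghao Yu and Qianxiao Li. On the identifiability of autonomous stochastic differential equations from time marginals. *arXiv:2612.19814*, 2026.

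## A Proofs of Theoretical Results

### A.1 Propositions 1–3

*Proof of Proposition 1.* Transport any smooth positive density by $h'_c$ to obtain $\rho'_c$. Take $g'_c=0$ and $\eta'_c=\log p_c-\log\rho'_c$. □

*Proof of Proposition 2.* The series is entire, and $|\xi_c(z)|\le\exp(\sum_i|z_i|-|z|^2)\le e^{q/4}$. Fix a jet evaluation. By Hermite interpolation, polynomials multiplied by $e^{-|z|^2}$ realise arbitrary finite jets at finitely many distinct points. So some finite set of coefficients $U_{c\beta}$ maps linearly onto the target space. Conditionally on the other coefficients, the evaluation is a surjective affine image of a vector with a density. It therefore gives probability zero to every null set. □

*Proof of Proposition 3.* By Edmonds' theorem, vectors in $\mathbb R^K$ indexed by a finite set $E$ contain $d$ disjoint bases if and only if $|A|\ge d(K-r(E\setminus A))$ for all $A\subset E$. Take $E=\mathcal C\setminus\{c\}$ and $T=A\cup\{c\}$. The inequalities become (4) for all $T\ni c$. Letting $c$ vary proves the equivalence. The two special cases follow by counting bases. □

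### A.2 The Discrepancy Equation and Jet Counting

Write $L_c=\log p_c$ and $D_h=\partial_t+h\cdot\nabla$. Equations (1) and (2) give

$$D_{h_c}L_c=\kappa_c,\qquad \kappa_c:=g_c-\nabla\cdot h_c+D_{h_c}\eta_c.$$

The function $\kappa_c$ does not depend on the baselines. An explanation satisfies the same identity with primed coefficients and the same $L_c$. Subtracting gives

$$\delta_c\cdot\nabla L_c=\kappa'_c-\kappa_c,\qquad \delta_c:=h'_c-h_c. \tag{5}$$

All jets below are taken in the state variable. Let $\mathcal J_n$ be the space of Taylor polynomials of degree at most $n$ at a point $z$, and let $\mathcal J^\circ_n$ be the subspace with zero constant term. Put $M_n=\dim\mathcal J_n=\binom{n+q}{q}$. Then $M_n\to\infty$ and $M_{n+1}/M_n\to1$.

**Lemma 1 (Counting).** *Let $E$ be finite and let $\Theta$ be open in a Euclidean space of dimension less than $|E|M_n$. For $e\in E$, let $u_e:\Theta\to\mathcal J_n^q$ and $f_e:\Theta\to\mathcal J_n$ be smooth, with $u_e(\vartheta)$ always having nonzero constant term. Consider the set of $X\in(\mathcal J^\circ_{n+1})^E$ for which some $\vartheta\in\Theta$ satisfies*

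$$u_e(\vartheta)\cdot\nabla X_e=f_e(\vartheta)\quad\text{up to degree }n,\quad\text{for all }e\in E.$$

*This set is $\sigma$-compact and Lebesgue-null.*

*Proof.* Differentiation along a nonzero constant vector maps homogeneous polynomials of degree $j+1$ onto those of degree $j$. The nonconstant terms of $u_e$ contribute only in higher degrees. Solving degree by degree shows that $X_e\mapsto u_e(\vartheta)\cdot\nabla X_e$ maps onto $\mathcal J_n$.

The equations therefore cut out a submanifold of codimension $|E|M_n$ in the space of pairs $(\vartheta,X)$. Its dimension is less than that of the $X$-space. Its projection to that space is the smooth image of a $\sigma$-compact manifold of lower dimension, so it is $\sigma$-compact and null. □

Let $T\subset\mathcal C$ be finite. A *probe* for $T$ is a tuple $(z,t_1,\dots,t_N)\in\mathbb Q^q\times(I\cap\mathbb Q)^N$ such that, for each $c\in T$, the $N$ points $x_{c,i}=(\Phi^c_{t_i})^{-1}(z)$ are distinct.

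**Lemma 2 (Probes).** *(a) Given a probe, let $X_{c,i}\in\mathcal J^\circ_{n+1}$ be the Taylor polynomial of $L_c(t_i,\cdot)$ at $z$, without its constant term. Then $X=(X_{c,i})_{c\in T,\,i\le N}$ is an invertible affine function of a jet evaluation of $\ell$.*

*(b) Under MOV, for every $N$ and every nonempty open $O\subset\Omega$, there is a probe for $T$ with all $(t_i,z)\in O$.*

*Proof.* (a) Integrating (1) along trajectories gives

$$L_c(t,\Phi^c_tx)=\ell_c(x)+\eta_c(t,\Phi^c_tx)+\int_{t_0}^t(g_c-\nabla\cdot h_c)(s,\Phi^c_sx)\,ds.$$

So $L_c(t_i,\cdot)$ equals $\ell_c\circ(\Phi^c_{t_i})^{-1}$ plus a function independent of $\ell$. Composition with a diffeomorphism is a linear isomorphism on jets modulo constants, and the pairs $(c,x_{c,i})$ are distinct.

(b) The set where all $h_c$, $c\in T$, are nonzero is open and dense in $\Omega$. Choose a rational point $(t,z)$ of $O$ in it. There,

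$$\partial_t(\Phi^c_t)^{-1}(z)=-D\big[(\Phi^c_t)^{-1}\big](z)\,h_c(t,z)\ne0.$$

Each curve $s\mapsto(\Phi^c_s)^{-1}(z)$ is therefore injective near $t$. Choose $N$ distinct rational times close to $t$. □

By concatenating arguments, any finite list of split functions can be written as

$$\mathbf F\big(t,z,a(t),b(z)\big),\qquad a(t)\in\mathbb R^{J'},\quad b(z)\in\mathbb R^J, \tag{6}$$

where the vector-valued *template* $\mathbf F$ belongs to a fixed countable set. At the points $(t_i,z)$ of a probe, the $n$-jets of these functions and of their first derivatives in $(t,z)$ depend smoothly on the following data: the vectors $a(t_i)$ and $\dot a(t_i)$, and the $(n+1)$-jet of $b$ at $z$. These amount to

$$2J'N+JM_{n+1} \tag{7}$$

real numbers. The jet of $b$ is counted once, however large $N$ is.

### A.3 Proof of Theorem 1 (One Context)

**Step 1 (Exceptional set).** Fix a template (6) for the list $(h'_c,g'_c,\eta'_c)$ and put $N=J+1$. Choose $n$ so large that (7) is less than $NM_n$. Fix a probe for $\{c\}$ with $N$ times.

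At each $(t_i,z)$, the $n$-jets of $\delta_c$ and $\kappa'_c-\kappa_c$ are smooth functions of the numbers counted in (7). These functions do not involve $\ell_c$. Let $\Theta$ be the open set of values for which $\delta_c(t_i,z)\ne0$ for every $i$. By Lemmas 1 and 2(a), the baselines for which some point of $\Theta$ satisfies (5) up to degree $n$ at all these points form a negligible set. Exclude the union of these sets over the countably many templates and probes.

**Step 2 (Identification).** Suppose a split explanation has $\delta_c\not\equiv0$. Lemma 2(b) gives a probe with $J+1$ times inside the open set $\{\delta_c\ne0\}$. The explanation supplies a point of the corresponding $\Theta$ that satisfies (5). Hence $\ell_c$ was excluded in Step 1. □

*Remark.* If explanations contain no unknown function of state, as under PRW and ENR, then $J=0$ and $N=1$. Every rational point is then a probe, and MOV is unnecessary.

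### A.4 Proof of Theorem 2 (Routed Dynamics)

Let $r'$ be the rank function of the explanation's router $\alpha'$.

**Lemma 3 (Local rank bound).** *For generic baselines, every RMA explanation on a window satisfying MOV has the following property. Let $B,T\subset\mathcal C$ be finite and disjoint, and let $O$ be a nonempty open subset of the window. Suppose that on $O$ we have $\delta_c\equiv0$ for $c\in B$, while $\delta_c$ vanishes nowhere for $c\in T$. Then*

$$|T|\le d\,\big(r'(B\cup T)-r'(B)\big).$$

*Proof.* Put $k=r'(B\cup T)-r'(B)$ and suppose $|T|\ge dk+1$. We show that $\ell$ lies in one of countably many negligible sets.

*Reduction to $k$ contexts.* Choose $T_0\subset T$ with $|T_0|=k$, and real numbers $\mu_{ce}$, such that

$$\alpha'(c)=\sum_{e\in B\cup T_0}\mu_{ce}\,\alpha'(e)\qquad(c\in T).$$

Write $\eta'_c=\sigma'+s_c$ with $s_c$ split, taking $\sigma'=0$ in the closed type. Set

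$$G_c=g'_c-\nabla\cdot h'_c+D_{h'_c}\sigma',\qquad\text{so that}\qquad \kappa'_c=G_c+D_{h'_c}s_c.$$

Since $\sum_j\alpha'_j(c)=1$, the pair $(h'_c,G_c)$ is a linear function of $\alpha'(c)$. For $e\in B$ we have $h'_e=h_e$ on $O$, and (5) gives $G_e=\kappa_e-D_{h_e}s_e$ there. Hence on $O$, for $c\in T$,

$$\begin{aligned}
h'_c&=\sum_{e\in B}\mu_{ce}h_e+\sum_{e\in T_0}\mu_{ce}h'_e,\\
\kappa'_c&=\sum_{e\in B}\mu_{ce}\big(\kappa_e-D_{h_e}s_e\big)+\sum_{e\in T_0}\mu_{ce}G_e+D_{h'_c}s_c.
\end{aligned} \tag{8}$$

The unknown functions in (8), apart from the split ones, are $h'_e$ and $G_e$ for $e\in T_0$. In the closed type $G_e=-\nabla\cdot h'_e$ is determined by $h'_e$. In either type this leaves $dk$ free scalar functions.

*Count.* Let $\mathbf F$ be a template (6) for $(s_c)_{c\in B\cup T}$, and put $N=J+1$. Lemma 2(b) gives a probe for $T$ in $O$ with $N$ times. By (8), the $n$-jets of $\delta_c$ and $\kappa'_c-\kappa_c$ at $(t_i,z)$, for $c\in T$ and $i\le N$, are smooth functions of:

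- the coefficients $\mu_{ce}$;
- the numbers counted in (7);
- the $(n+1)$-jets of the $dk$ free functions at the $N$ points.

The number of these parameters is at most

$$|T|(|B|+k)+2J'N+(J+Ndk)\,M_{n+1}.$$

We have $N|T|\ge Ndk+J+1$, so for large $n$ this is less than $N|T|M_n$.

Apply Lemma 1 to (5) with $E=T\times\{1,\dots,N\}$, taking $\Theta$ to be the open set of parameters for which every $\delta_c(t_i,z)$ is nonzero. By Lemma 2(a), $\ell$ lies in a negligible set. That set is determined by the true coefficients and by $B$, $T$, $T_0$, $\mathbf F$, $n$, the probe and the type. There are countably many such choices. □

Now fix generic baselines and an explanation.

**Step 1 (An extremal set).** For finite $T\subset\mathcal C$, define

$$f(T)=d\,\big(r'(\mathcal C)-r'(\mathcal C\setminus T)\big)-|T|.$$

This function is integer-valued, with $f(\emptyset)=0$ and $f(T)\le dK'-|T|$. It therefore has a maximiser, and every maximiser has at most $dK'$ elements. Let $T^*$ be a maximiser of greatest size, and put $S=\mathcal C\setminus T^*$.

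**Step 2 (All contexts in $S$ are correct).** Suppose not. At each point of $\Omega$, the set of $c\in S$ with $\delta_c\ne0$ has at most $dK'$ elements, by Lemma 3 applied to its finite subsets with $B=\emptyset$. Choose a point where this set is largest, and call the set $T$. It is nonempty.

On a neighbourhood $O$ of that point, $\delta_c$ vanishes nowhere for $c\in T$. By maximality, $\delta_c\equiv0$ on $O$ for every $c\in S\setminus T$. Choose a finite $B\subset S\setminus T$ whose vectors $\alpha'(c)$ span those of $S\setminus T$. Lemma 3 gives $|T|\le d(r'(S)-r'(S\setminus T))$. Therefore

$$f(T^*\cup T)=f(T^*)+d\,\big(r'(S)-r'(S\setminus T)\big)-|T|\ \ge\ f(T^*).$$

This contradicts the choice of $T^*$, and proves (i).

**Step 3 (Coverage).** Assume the hypotheses of (ii). In the vector space $\mathbb R\times C^\infty(\Omega,\mathbb R^q)$,

$$(1,h_c)=\sum_j\alpha_j(c)\,(1,v_j),\qquad (1,h'_c)=\sum_j\alpha'_j(c)\,(1,v'_j). \tag{9}$$

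The vectors $(1,v_j)$ are linearly independent. So $\{(1,h_c):c\in S\}$ has rank $r(S)$. By Step 2 it equals $\{(1,h'_c):c\in S\}$, whose rank is at most $r'(S)$. Since $f(T^*)\ge0$,

$$|T^*|\le d\,\big(r'(\mathcal C)-r'(S)\big)\le d\,\big(K-r(\mathcal C\setminus T^*)\big).$$

COV forces $T^*=\emptyset$. Thus $h'_c=h_c$ for all $c$.

**Step 4 (Router and experts).** Applying (4) to a singleton shows that $r(\mathcal C)=K$. The span of all $(1,h_c)$ therefore has basis $(1,v_j)_{j\le K}$. It lies in the span of the $K'\le K$ vectors $(1,v'_j)$. Hence $K'=K$, and these vectors form a second basis of the same space. By (9), $\alpha'=U\alpha$, where $U$ is the change of coordinates.

If both routers attain every vertex, then $U$ and $U^{-1}$ map the simplex into itself. So $U$ permutes its vertices, and (9) matches the experts by the same permutation. □

### A.5 Proofs of Corollaries 1 and 2

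*Proof of Corollary 1.* Draw $c_1,c_2,\dots$ independently from $P$, and independently of $\ell$. They are almost surely distinct. Given this sequence, the exceptional event of Lemma 3 for the context set $\{c_i\}$ has probability zero.

This event is jointly measurable in $\ell$ and the sequence. Indeed, index $B,T,T_0$ by positions in the sequence. For each discrete choice in Lemma 3, let $Y$ collect the finitely many jets of the true $h_c$ and $\kappa_c$ that enter (5) and (8). The triples $(\vartheta,X,Y)$ that satisfy the equations and the nonvanishing conditions form a locally closed set. Its projection $Z$ to the $(X,Y)$-space is $\sigma$-compact. The corresponding event says that the rational tuple is a probe and that $(X,Y)\in Z$. Both conditions are measurable.

By Fubini's theorem, for almost every $\ell$, Theorem 2(i) holds along almost every sequence. Fix such an $\ell$, and suppose an explanation is wrong on a set of contexts of positive measure. Almost every sequence stays in the set where the explanation is valid and meets the wrong set infinitely often. This contradicts Theorem 2(i). □

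*Proof of Corollary 2.* Pull the second model back by $\varphi$, treating its populations as densities, its experts as vector fields, and its growth rates and enrolment weights as functions. This preserves (1), (2), the mixture form and finite sums of products. The result is an RMA explanation in the original coordinates, so Theorem 2(ii) applies. □

### A.6 Proof of Theorem 3 and Corollary 3 (Converse)

Here operators are linear, differentiate only in $z$, and have coefficients depending on $(t,z)$. A star denotes the formal adjoint in $z$.

**Lemma 4 (Underdetermined systems, after Gromov).** *Let $\mathcal P$ be an $m\times m'$ matrix of first-order operators on a window, with $m<m'$. On a smaller window there is a nonzero column of operators $\mathcal R$ with $\mathcal P\mathcal R=0$. Its coefficients are smooth, and are analytic if those of $\mathcal P$ are.*

*Proof.* Seek a row $\mathcal S=\sum_{|\beta|\le n}S_\beta\partial^\beta$ with $\mathcal S\mathcal P^*=0$. No derivative falls on $S_\beta$. At each point this is therefore a homogeneous linear system of $mM_{n+1}$ equations in $m'M_n$ unknowns, which is underdetermined for large $n$. Near a point where its rank is maximal, Cramer's rule gives a nowhere-zero solution with the required regularity. Take $\mathcal R=\mathcal S^*$. □

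**Step 1 (Perturbations confined to $T$).** In both cases $k\ge1$. Let $u_1,\dots,u_k\in\mathbb R^K$ be a basis of the orthogonal complement of $\{\alpha(c):c\notin T\}$, and put $A_{cj}=\langle u_j,\alpha(c)\rangle$. Then $A_{cj}=0$ for $c\notin T$. The matrix $A=(A_{cj})_{c\in T,\,j\le k}$ has rank $k$, because $r(\mathcal C)=K$.

For vector fields $w_1,\dots,w_k$, define new experts $v'_i=v_i+\sum_j(u_j)_i\,w_j$. With the router unchanged,

$$\delta_c=\sum_jA_{cj}w_j.$$

Some $\delta_c$ is nonzero wherever $w=(w_1,\dots,w_k)$ is.

**Step 2 (Closed type, $|T|<qk$).** Keep $\eta_c$ and $\rho_c$. We obtain an explanation exactly when

$$\mathcal P_cw:=\nabla\cdot\Big(\rho_c\sum_jA_{cj}w_j\Big)=0\qquad(c\in T). \tag{10}$$

These are $|T|$ equations in $qk$ scalar unknowns. Take $\mathcal R$ from Lemma 4, and choose $\psi$ compactly supported in its window with $w=\mathcal R\psi\not\equiv0$. Extend $w$ by zero.

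The perturbed fields still have global flows: a trajectory that escaped in finite time would eventually lie outside the support of $w$ and follow $h_c$. Each $\rho_c$ solves (1) for the new field, with the same baseline. By the method of characteristics it is the unique solution. This proves (i) for the closed type.

**Step 3 (Closed type, $|T|=qk$).** Now (10) has analytic coefficients. Fix $c_0\in T$ and apply Lemma 4 to the other $qk-1$ equations. This gives a nonzero analytic $\mathcal R$ on a smaller window. For $w=\mathcal R\psi$, the remaining equation is $\mathcal E\psi=0$, where

$$\mathcal E=\mathcal P_{c_0}\mathcal R=\sum_{i=1}^q\partial_i\circ\mathcal X_i$$

and $\mathcal X_i\psi$ is the $i$th component of $\rho_{c_0}\delta_{c_0}$. If $\mathcal E=0$, conclude as in Step 2.

Otherwise let $s$ be the order of $\mathcal E$. After rotating coordinates and shrinking the window, the coefficient of $\partial_1^s$ in $\mathcal E$ vanishes nowhere. All other terms have degree less than $s$ in $\partial_1$. Division with remainder gives

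$$\mathcal X_i=\mathcal Q_i\mathcal E+\mathcal Y_i,$$

where every term of $\mathcal Y_i$ has degree less than $s$ in $\partial_1$.

Some $\mathcal Y_i$ is nonzero. Otherwise $(\sum_i\partial_i\mathcal Q_i-1)\mathcal E=0$. Scalar operators with analytic coefficients on a connected set have no zero divisors, since principal symbols multiply. We would thus have $\sum_i\partial_i\mathcal Q_i=1$. This is impossible, because the left side sends every compactly supported function to one with zero integral in $z$.

In particular $s\ge1$. Choose a point $(t^*,z^*)$ at which a coefficient of some $\mathcal Y_i$ is nonzero. The Cauchy–Kovalevskaya theorem solves $\mathcal E\psi=0$ near this point, with arbitrary analytic data $\psi,\dots,\partial_1^{s-1}\psi$ on the hyperplane $z_1=z_1^*$. These data prescribe every derivative that occurs in $\mathcal Y_i\psi(t^*,z^*)$, so we can make that value nonzero. Then $\mathcal X_i\psi=\mathcal Y_i\psi\not\equiv0$. Hence $w=\mathcal R\psi$ solves (10) on a small window with $\delta_{c_0}\not\equiv0$. This proves (ii) for the closed type.

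**Step 4 (Open type).** For scalar functions $\zeta_j$, also change the expert growth rates to

$$\gamma'_i=\gamma_i+\sum_j(u_j)_i\,(\zeta_j+\nabla\cdot w_j).$$

For constants $y_c$ that vanish outside $T$, put $\eta'_c=\eta_c+y_ct$, so that $\rho'_c=e^{-y_ct}\rho_c$. The term $y_ct$ is split. Substitution in (1) shows that we have an explanation exactly when

$$\sum_jA_{cj}\big(w_j\cdot\nabla\log\rho_c-\zeta_j\big)=y_c\qquad(c\in T). \tag{11}$$

At each point, (11) is a linear system of $|T|$ equations in $(q+1)k$ unknowns.

Suppose its matrix has a nontrivial kernel throughout $\Omega$, as it must when $|T|<(q+1)k$. Take $y=0$. Near a point of maximal rank, choose a smooth nowhere-zero element $(w,\zeta)$ of the kernel, and multiply it by a bump function. If $w$ vanished identically, then $A\zeta=0$ and so $\zeta=0$. Hence $w\not\equiv0$. The perturbation is compactly supported and gives a global model as in Step 2. This proves (i).

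In the remaining case, $|T|=(q+1)k$ and the matrix is invertible on a smaller window. Since $|T|>k$, we may choose $y\in\mathbb R^T$ outside the column space of $A$. The solution of (11) is smooth, and $w$ vanishes nowhere, since $w=0$ would give $y=-A\zeta$. This proves (ii). □

*Proof of Corollary 3.* By analyticity, MOV and affine independence hold on every window. So COV is sufficient, by Theorem 2(ii).

Suppose COV fails. Proposition 2, with $\ell^0_c=-|z|^2/2$, gives real analytic baselines outside any prescribed negligible set. In the closed type the flows are analytic, so the resulting $\rho_c$ are analytic too. In either type, Theorem 3 then gives a window and an explanation with a wrong field. Hence no negligible set of baselines can be excluded to obtain identification on every window. □
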